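\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\LC}{\textnormal{\texttt{LIN-COMB}}}

\begin{document}

\title{Online Covering with Multiple Experts by Plain Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kevi and Nguyen study online covering with $K$ experts against \LC, the best time-varying linear combination of the experts' solutions. Their main theorem gives a competitive ratio of $O(\ln(K\rho))$, where $\rho$ measures how much the predictions vary over time. We give a short and elementary proof of the stronger bound $4(1+\ln K)$, for arbitrary fractional experts. We first observe that \LC\ equals the cost of the best single expert. A classical doubling rule then suffices: round the experts' costs up to powers of two, and average the experts that tie for cheapest. The analysis consists of one harmonic sum and one geometric sum.
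\end{abstract}

\section{Introduction}

An online algorithm with predictions often has several sources of advice, such as learned models, heuristics or other online algorithms. These sources, called \emph{experts}, may disagree, and the algorithm must commit to its decisions before it learns which of them are good. One would like to compete with the best expert, or even with the best way of mixing the experts over time.

Kevi and Nguyen \cite{KN23} formalize the second goal for covering problems, and approach it with an entropy-regularized primal-dual method. In this paper we show that in their model the two goals coincide, and that their guarantee follows from a few lines of counting.

\subsection{Model and Problem}

We use the model of \cite{KN23}. Inequalities and maxima of vectors are taken coordinatewise, and $H_K=\sum_{k=1}^K 1/k\le 1+\ln K$.

\paragraph{Covering problem with experts.}
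A cost vector $c\in\mathbb R^n_{\ge0}$ is given. At each time $t=1,\dots,T$, with $T$ unknown, a constraint $a^t\cdot x\ge1$ arrives, where $a^t\in\mathbb R^n_{\ge0}$. Each expert $k\in\{1,\dots,K\}$ then proposes a vector $s_k^t\in\mathbb R^n_{\ge0}$. The algorithm, which starts from $x^0=0$, must choose $x^t\ge x^{t-1}$ satisfying all constraints seen so far. It pays $c\cdot x^T$.

\paragraph{Experts.}
The experts obey the same rules as the algorithm. With $s_k^0=0$, they are
\begin{enumerate}
\item \emph{feasible}: $a^{t'}\cdot s_k^t\ge1$ for all $1\le t'\le t$;
\item \emph{monotone}: $s_k^t\ge s_k^{t-1}$ for all $t\ge1$.
\end{enumerate}
Their solutions need not be integral, bounded, or tight on any constraint.

\paragraph{Benchmark.}
The benchmark may choose new weights on the experts at every step. Its value \LC\ is the minimum of $c\cdot u^T$ over all weights $w_k^t\ge0$ and vectors $0=u^0\le u^1\le\dots\le u^T$ such that
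\begin{equation}\label{eq:benchmark}
\sum_{k=1}^K w_k^t=1
\qquad\text{and}\qquad
u^t\ge\sum_{k=1}^K w_k^t s_k^t
\qquad\text{for all } 1\le t\le T.
\end{equation}

\subsection{Our approach and contribution}

The main result of \cite{KN23}, their Theorem~1, is an online algorithm of cost $O(\ln(K\rho))\cdot\LC$, where
\[
\rho=\max\biggl\{\frac{\sum_k s_{i,k}^{t'}}{\sum_k s_{i,k}^{t''}}\ :\ i,t',t''\text{ with }\sum_k s_{i,k}^{t''}>0\biggr\}\ \ge\ 1
\]
and $s_{i,k}^t$ is the $i$-th coordinate of $s_k^t$. For $0$-$1$ experts $\rho\le K$, but in general $\rho$ is unbounded. Their argument builds tight auxiliary solutions from the experts' proposals and solves a convex program at every step. It then turns the KKT multipliers of these programs into a dual solution for a relaxation of \eqref{eq:benchmark}.

We prove the bound $4H_K\cdot\LC$ under the same hypotheses, with no dependence on $\rho$ and no additive term (Theorem~\ref{thm:main}). The proof has two steps and relies on no outside result.
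\begin{itemize}
\item The constraint for $t=T$ in \eqref{eq:benchmark} already forces the benchmark to pay as much as the best expert. This replaces the relaxation and its dual.
\item Fix a budget $B$, and average the experts whose cost is at most $B$. Experts can only leave this group, so the $k$-th last to leave never has weight above $1/k$. Hence one vector of cost at most $H_KB$ dominates all these averages. This replaces the preprocessing, the convex program and the KKT analysis.
\end{itemize}
The ratio is optimal up to the factor $4$ (Appendix~\ref{app:lower}).

Our algorithm is different from that of \cite{KN23}. What we prove is the existence of an online algorithm with their guarantee, and we do not analyze their convex program. As printed, that program needs at least a different initialization to meet the guarantee (Appendix~\ref{app:init}).

\subsection{Related work and discussions}

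Doubling a budget and spreading uniformly over the candidates that remain within it is an old technique, and we claim no credit for it. Randomized combinations of online algorithms in this spirit go back to Azar, Broder and Manasse \cite{ABM93}, and to Fiat et al.\ \cite{FFK98} for layered graphs made of disjoint paths. The harmonic sum is the one familiar from uniform metrical task systems \cite{BLS92}. With predictions, Dinitz et al.\ \cite{DIL22} combine $K$ load balancing solutions fractionally at a loss of $O(\log K)$, and Eli\'a\v{s} et al.\ \cite[Section~5.6]{EKMM24} give a randomized integral version based on doubling. Our rule is the fractional form of this technique for covering. Our contribution is to notice that it applies to \LC\ (Lemma~\ref{lem:benchmark}, which we have not seen stated), and to analyze it by coordinatewise domination, without tracking switches or per-step costs.

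Simple switching rules are also known for covering itself. Grigorescu et al.\ \cite[Appendix~B]{GLS22} switch between one advice vector and one online algorithm. Coester, Tudose and Turoczy \cite{CTT26} combine algorithms for laminar set cover by following the currently cheapest one, which loses a factor $K$.

The closest logarithmic bound for covering is due to Anand, Ge, Kumar and Panigrahi \cite{AGKP22}. For variables in $[0,1]$, they are $O(\log K)$-competitive with the cheapest solution that dominates some suggestion at every step, and hence with the best expert. (The counterexample to their theorem in \cite{KN23} lets the dominated suggestion depend on the coordinate. It does not affect the comparison with the best expert.) Together with our Lemma~\ref{lem:benchmark}, their theorem would give another route to a bound free of $\rho$ for such variables. That route makes the suggestions tight, raises the variables by a differential equation, and bounds the derivative of a truncated logarithmic potential. The proof below needs none of these steps.

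A conference version of \cite{KN23} appeared as \cite{Ngu26}. Its abstract states the ratio $O(\log K)$ for $0$-$1$ problems, along with an extension to non-linear objectives that we do not consider. All our comments on proofs refer to the December 2023 text \cite{KN23}.

\section{Online covering with multiple experts}

Let $m_t=\min_k c\cdot s_k^t$ be the cost of the cheapest expert at time $t$. Since the experts are monotone, $m_t$ is non-decreasing. We begin by computing the benchmark.

\begin{lemma}\label{lem:benchmark}
$\LC=m_T$.
\end{lemma}
\begin{proof}
Every solution of \eqref{eq:benchmark} satisfies $c\cdot u^T\ge\sum_k w_k^T\,(c\cdot s_k^T)\ge m_T$. Equality is attained by following, at all times, an expert that is cheapest at time $T$.
\end{proof}

\subsection{Competitive Algorithm}

\paragraph{Algorithm.} At time $t$:
\begin{enumerate}
\item Round $m_t$ up to a power of two to get the \emph{budget} $B_t=2^{\lceil\log_2 m_t\rceil}$. If $m_t=0$, let $B_t=0$.
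\item Let $A_t=\{k: c\cdot s_k^t\le B_t\}$ be the set of experts within budget, and put
\[
y^t=\frac1{|A_t|}\sum_{k\in A_t}s_k^t,
\qquad
x^t=\max\{x^{t-1},\,y^t\}.
\]
\end{enumerate}
The set $A_t$ contains the cheapest expert, so it is not empty. The algorithm is deterministic and uses $O(nK)$ arithmetic operations per step.

\subsection{Analysis}

\begin{lemma}\label{lem:budget}
For every $B\ge0$ there is a vector $z_B\ge0$ with $c\cdot z_B\le H_KB$ such that $y^t\le z_B$ whenever $B_t=B$.
\end{lemma}
\begin{proof}
Let $\tau_k\in\{0,\dots,T\}$ be the last time at which expert $k$ costs at most $B$. By monotonicity, expert $k$ costs at most $B$ exactly at the times $t\le\tau_k$. Renumber the experts so that $\tau_1\ge\dots\ge\tau_K$, and define
\[
z_B=\sum_{k=1}^K\frac{s_k^{\tau_k}}{k}.
\]
Each $s_k^{\tau_k}$ costs at most $B$, so $c\cdot z_B\le H_KB$.

Suppose that $B_t=B$ and $k\in A_t$. Then $t\le\tau_k\le\dots\le\tau_1$, so $s_k^t\le s_k^{\tau_k}$ and all of $1,\dots,k$ belong to $A_t$. In particular $|A_t|\ge k$. Therefore
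\[
y^t=\sum_{k\in A_t}\frac{s_k^t}{|A_t|}\le\sum_{k\in A_t}\frac{s_k^{\tau_k}}{k}\le z_B.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
The algorithm maintains a feasible, non-decreasing solution, and
\[
c\cdot x^T\le 4H_K\cdot\LC.
\]
\end{theorem}
\begin{proof}
The vector $y^t$ is an average of vectors that satisfy the first $t$ constraints. Hence it satisfies them too, and so does $x^t\ge y^t$. By construction $x^t\ge x^{t-1}$.

Let $\mathcal B$ be the set of distinct values among $B_1,\dots,B_T$. Its non-zero elements are distinct powers of two, each at most $B_T\le2m_T$, so their sum is at most $4m_T$. By Lemma~\ref{lem:budget}, we have $x^T=\max_t y^t\le\sum_{B\in\mathcal B}z_B$. Thus
\[
c\cdot x^T\le H_K\sum_{B\in\mathcal B}B\le4H_K\,m_T=4H_K\cdot\LC,
\]
where the last equality is Lemma~\ref{lem:benchmark}.
\end{proof}

Since $\rho\ge1$, we have $4H_K\le10\ln(K\rho)$ for all $K\ge2$, and for $K=1$ the algorithm copies the expert and has ratio $1$. This proves the $O(\ln(K\rho))$ guarantee of \cite{KN23}. Their Corollary~1 follows as well, without its restriction to $0$-$1$ experts.

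\begin{corollary}
For deterministic or randomized experts, the algorithm is $4H_K$-competitive with \LC. Moreover, for any online covering algorithm $R$, there is an online algorithm of cost at most $6\min\{4H_K\cdot\LC,\ \mathrm{cost}(R)\}$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} holds for every outcome of the experts' random choices, and so in expectation. For the second claim we use the two-layer construction of \cite{KN23}. The outputs of our algorithm and of $R$ are feasible and monotone, so they can serve as two experts. Apply Theorem~\ref{thm:main} to them, and note that $4H_2=6$.
\end{proof}

\paragraph{Remark.}
In \cite{KN23}, an expert that violates feasibility or monotonicity is discarded, also from the benchmark. To allow this, treat its cost as $+\infty$ from its first violation on. The costs stay non-decreasing and only its earlier solutions are ever used, so the proofs are unchanged as long as one valid expert remains.

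\section{Conclusion}

When the experts are themselves online solutions and the cost is linear, changing their weights over time gives the benchmark no advantage. Averaging the nearly cheapest experts then achieves the optimal order $\log K$, whatever the value of $\rho$. The situation is different when each suggestion addresses only the current constraint, as in \cite{AGKP22}. There a dynamic benchmark can be much cheaper than every single expert, and our argument makes no claim about it.

\appendix
\section*{Appendix}

Neither of the following examples is used in the proof of Theorem~\ref{thm:main}.

\section{Example showing that the logarithm is necessary}\label{app:lower}

An $\Omega(\log K)$ lower bound appears in \cite{AGKP22}. The standard construction takes the following form in the present model. Take $K$ variables of unit cost and $S_1=\{1,\dots,K\}$. At time $t=1,\dots,K$, release the constraint $\sum_{i\in S_t}x_i\ge1$. Expert $k$ proposes the $k$-th unit vector if $k\in S_t$, and the all-ones vector otherwise. After a deterministic algorithm responds, some $i\in S_t$ has $x_i^t\ge1/|S_t|$, and we set $S_{t+1}=S_t\setminus\{i\}$.

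The experts are feasible and monotone. The algorithm pays at least $H_K$, while the expert remaining in $S_K$ pays $1$.

\section{Example concerning the initialization in \texorpdfstring{\cite{KN23}}{Kevi and Nguyen}}\label{app:init}

At the first step, the algorithm of \cite{KN23} takes the denominator inside its logarithm to be $1$. Write $v_i=\sum_k s^1_{i,k}w_{i,k}$, and let $\delta_i$ be the experts' average value in coordinate $i$. When the experts are tight, the algorithm chooses weights $w_{i,k}$ minimizing
\[
\sum_i c_i\bigl[(v_i+\delta_i)\ln(v_i+\delta_i)-v_i\bigr]
\quad\text{subject to}\quad
a^1\cdot v\ge1,\quad v\ge0,\quad \sum_k w_{i,k}\ge1\ \ \forall i,
\]
and sets $x^1=v$. For positive costs, the unique unconstrained minimizer is $v_i=1-\delta_i$.

Take $c=(1,M)$ with $M\ge1$, the single constraint $x_1+x_2\ge1$, and two experts proposing $(1,0)$ and $(0,1)$. One may add the dummy expert of \cite{KN23}, which their preprocessing makes tight. With or without it, $\delta_1+\delta_2=1$ and $\delta_2\le2/3$. So the unconstrained minimizer has $v_1+v_2=1$, and it is feasible: for both $i$, give the two experts the weights $v_1$ and $v_2$, and give the dummy weight $0$.

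The algorithm therefore pays at least $M(1-\delta_2)\ge M/3$, although $\LC=1$, $\rho=1$ and $K\le3$. This example concerns only the printed initialization. The guarantee announced in \cite{KN23} is attainable, by Theorem~\ref{thm:main}.

\end{document}
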